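# Bit Blasting by Halving: A Short Proof for Mixed-Gamma Densities

Claude

*Autonomous unpublished manuscript*

**Abstract.** Bit blasting replaces a continuous distribution by a small discrete probabilistic program for its first $b$ binary digits. The main theorem of Garg, Holtzen, Van den Broeck and Millstein says that every mixed-gamma density can be bit blasted exactly, with $O(b)$ coin flips and a binary decision diagram of size $O(b)$. Their proof uses conditioning, correction terms and a long series of inductions. We give a proof of about one page. By the binomial theorem, deleting the first digit of a generalized-gamma variable leaves a mixture of generalized-gamma variables of no higher degree. The digits are therefore produced by a Markov chain with a fixed number of states, and exactness and both size bounds follow. The resulting programs need no conditioning.

## 1 Introduction

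Exact inference for a discrete probabilistic program can be carried out by compiling the program to an ordered binary decision diagram (OBDD) [Holtzen et al. 2020]. A continuous distribution must first be discretized, and listing the probabilities of $2^b$ intervals is too expensive. Garg et al. [2024] introduced *bit blasting* to avoid this list. Their main result concerns *mixed-gamma* densities, the finite mixtures of densities proportional to $x^\alpha e^{\beta x}$ on $[0,1)$, with $\alpha$ a nonnegative integer and $\beta$ real.

> **Main Theorem** (Garg et al. [2024], Theorems 7–10). For every mixed-gamma density $\Upsilon$ there is a constant $K$ such that, for every $b\ge1$, one can construct a Dice program that
>
> (a) returns each $b$-bit number $r\in[0,1)$ with probability exactly $\int_r^{r+2^{-b}}\Upsilon(x)\,dx$;
>
> (b) contains at most $Kb$ coin flips; and
>
> (c) compiles, under a suitable variable order, to OBDDs with at most $Kb$ nodes in total.

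The original proof builds the family in stages: exponentials, degree one, higher degrees, and mixtures. It needs three auxiliary program constructions and an integration by parts. Part (c) then needs two further classes of programs, one to analyze the returned bits and one to analyze the observations.

In this paper we treat the whole family with one rule. The program samples digits from left to right, remembering only a mixture component and a degree. One application of the binomial theorem gives (a), and the bounded memory gives (b) and (c). We use none of the lemmas of Garg et al. Table 1 compares the resulting bounds.

| Construction | Coin flips | OBDD bound | Conditioning |
|---|---|---|---|
| Garg et al. | $2^{O(\alpha)}\,b$ | $2^{2^{O(\alpha)}}\,b$ | yes |
| Section 3 | $O(\alpha^2)\,b$ | $2^{O(\alpha^2)}\,b$ | no |
| Section 4 | $O(\alpha^2)\,b$ | $O(\alpha^2)\,b$ | yes |

*Table 1. Upper bounds for a single density of degree $\alpha\ge1$.*

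The paper makes these contributions:

1. Section 2 locates the difficulty in the original construction, including a flip parameter that can leave $[0,1]$, and illustrates our alternative.
2. Section 3 establishes the Main Theorem with programs that contain no observations.
3. Section 4, which the Main Theorem does not need, makes $K$ polynomial by adding one observation.

The appendix contains complete proofs.

## 2 Motivating Examples

### 2.1 The Cost of Correction Terms

Garg et al. raise the degree of a density by observing that a fresh uniform variable lies below the current variable. After discretization, this comparison loses the outcomes in which both variables fall in the same interval, so a correction must restore that mass. For $\alpha\ge2$, the rule Trans-expo>1 in their appendix splits the correction into three terms and treats them as a mixture. One of its flip parameters is

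$$
\theta_2=\frac{-\alpha\int_0^1y^{\alpha-1}e^{\beta y}\,dy}{\beta\sum_r\int_r^{r+2^{-b}}(y-r)\,y^{\alpha-1}e^{\beta y}\,dy},
$$

where $r$ ranges over the $b$-bit numbers. This is undefined for $\beta=0$ and negative for $\beta>0$. For $\beta<0$ it exceeds $\alpha2^b/|\beta|$, because $0\le y-r<2^{-b}$, and so it exceeds $1$ for large $b$.

As printed, then, the rule does not in general give a legal Dice program. This is why we state the Main Theorem as the existence of a construction, and supply our own. All of our weights are probabilities, for every $\alpha$, $\beta$ and $b$.

### 2.2 A Quadratic Density

Let $X$ have density $3x^2$, and write $X=(\delta+Y)/2$, where $\delta$ is the first digit and $Y\in[0,1)$. The joint density of $(\delta,Y)$ is $\frac38(\delta+y)^2$, which equals

$$
\tfrac18\cdot3y^2\quad\text{for }\delta=0,\qquad\qquad
\tfrac38\cdot1+\tfrac38\cdot2y+\tfrac18\cdot3y^2\quad\text{for }\delta=1.
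$$

Each of $1$, $2y$ and $3y^2$ is a probability density. So a four-way choice with weights $\frac18,\frac38,\frac38,\frac18$ decides both the first digit and the degree of the density of $Y$. We can now treat $Y$ in the same way.

For example, the densities of degree $0,1,2$ give first digit $0$ with probabilities $\frac12,\frac14,\frac18$. Hence $X$ starts with the digits $10$ with probability

$$
\tfrac38\cdot\tfrac12+\tfrac38\cdot\tfrac14+\tfrac18\cdot\tfrac18=\tfrac{19}{64}=\left(\tfrac34\right)^3-\left(\tfrac12\right)^3 .
$$

No mass is lost, and only three degrees occur however many digits we generate.

## 3 Halving: Key Insights

### 3.1 Preliminaries

We use the notions of Garg et al., with bit strings in place of $b$-bit numbers.

**Definition 1 (mixed-gamma density).** For an integer $\alpha\ge0$ and a real $\beta$, the *generalized-gamma density* on $[0,1)$ is

$$
\pi_{\alpha,\beta}(x)=\frac{x^\alpha e^{\beta x}}{Z(\alpha,\beta)},\qquad Z(\alpha,\beta)=\int_0^1y^\alpha e^{\beta y}\,dy>0 .
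$$

A *mixed-gamma density* is a sum $\Upsilon=\sum_{i=1}^Na_i\pi_{\alpha_i,\beta_i}$ with $a_i\ge0$ and $\sum_ia_i=1$.

**Definition 2 ($b$-equivalence).** For $v\in\{0,1\}^n$, let $I(v)=[r,r+2^{-n})$, where $r=\sum_tv_t2^{-t}$. The empty string gives $[0,1)$. A program is *$b$-equivalent* to $\Upsilon$ if it returns each $v\in\{0,1\}^b$ with probability $\int_{I(v)}\Upsilon$.

**Definition 3 (discrete probabilistic closure).** A *closure* $(\varphi,\gamma,w)$ consists of independent biased coin flips $w$, a tuple $\varphi$ of Boolean functions of $w$, and a Boolean function $\gamma$ of $w$ with $\Pr(\gamma)>0$. It denotes the distribution of $\varphi$ conditioned on $\gamma$.

Our Dice programs bind all their flips first and then compute Boolean functions of them with `let` and `if`. Such a program spells out the closure to which it compiles, and has the same distribution. The tuple $\varphi$ is what it returns, and $\gamma$ is what it observes, with $\gamma=\mathtt T$ if there is no observation.

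**Definition 4 (OBDD size).** Given a variable order, $\mathit{OBDD}(\varphi)$ is the number of nodes in the reduced OBDD of $\varphi$. As in Garg et al., a tuple is represented by one multi-rooted diagram.

Reduction only merges and deletes nodes [Bryant 1986], so any ordered diagram for $\varphi$ gives an upper bound on $\mathit{OBDD}(\varphi)$.

We also use the standard encoding of a finite distribution $q=(q_0,\dots,q_n)$ by $n$ flips. For $0\le l<n$, flip $l$ has bias $q_l/(q_l+\dots+q_n)$, where $0/0=0$. The draw `choose(q)` returns the index of the first true flip, or $n$ if there is none. By induction, the first $l$ flips are all false with probability $q_l+\dots+q_n$, so the draw returns $l$ with probability $q_l$.

### 3.2 Removing One Digit

The four weights of Section 2.2 generalize as follows.

**Definition 5 (halving weights).** For $\delta\in\{0,1\}$ and $0\le k\le j$, with the convention $0^0=1$, let

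$$
P_{j,\beta}(\delta,k)=\binom jk\,\delta^{\,j-k}\,e^{\beta\delta/2}\,\frac{Z(k,\beta/2)}{2^{j+1}Z(j,\beta)} .
$$

These weights are nonnegative. Exactly $j+2$ of them are nonzero, namely those at $(0,j)$ and at $(1,0),\dots,(1,j)$. Write $M_{j,\beta}(v)=\int_{I(v)}\pi_{j,\beta}$, and write $\delta v$ for the string $v$ with the digit $\delta$ in front.

**Lemma 1 (halving).** *$P_{j,\beta}$ is a probability distribution, and for every digit $\delta$ and bit string $v$,*

$$
M_{j,\beta}(\delta v)=\sum_{k=0}^jP_{j,\beta}(\delta,k)\,M_{k,\beta/2}(v). \tag{1}
$$

Thus, to sample the digits of $\pi_{j,\beta}$, we draw $(\delta,k)$ from $P_{j,\beta}$, output $\delta$, and continue with $\pi_{k,\beta/2}$.

### 3.3 One Rule for All Mixed-Gamma Densities

Iterating Lemma 1 gives the following sampler.

```
i = choose(a_1, ..., a_N)
j = alpha_i
for t in 1:b
    (x_t, j) = choose(P[j, beta_i / 2^(t-1)])
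end
return (x_1, ..., x_b)
```

Flip biases in Dice are constants, so we unroll the loop and give each possible *state* $(i,j)$ its own flips. Let

$$
S=\{(i,j):1\le i\le N,\ 0\le j\le\alpha_i\},\qquad m=|S|,\qquad c=\sum_{(i,j)\in S}(j+1)=\sum_{i=1}^N\binom{\alpha_i+2}{2}.
$$

These depend only on $\Upsilon$, and $N\le m\le c$.

**Definition 6 (the program $\mathtt p_b$).** The flips of $\mathtt p_b$ form $b+1$ blocks.

- Block $B_0$ holds the flips of a draw of $i$ from $(a_1,\dots,a_N)$. It determines the initial state $s_0=(i,\alpha_i)$.
- For $1\le t\le b$, block $B_t$ holds, for each $(i,j)\in S$, the $j+1$ flips of a draw from $P_{j,\,\beta_i/2^{t-1}}$.

The function $\mathit{step}((i,j),B)$ reads the outcome $(\delta,k)$ of the draw for $(i,j)$ in block $B$, and returns $(\delta,(i,k))$. The program binds $B_b,\dots,B_0$ in that order, computes

$$
(x_t,s_t)=\mathit{step}(s_{t-1},B_t)\qquad(t=1,\dots,b), \tag{Halve}
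$$

and returns $(x_1,\dots,x_b)$.

With states encoded in bits, $\mathit{step}$ is a fixed Boolean function that does not depend on $t$ or $b$. So $\mathtt p_b$ is a Dice program of length $O(b)$ with no observations.

**Theorem 2 (soundness).** *For every mixed-gamma density $\Upsilon$ and every $b\ge1$, the program $\mathtt p_b$ is $b$-equivalent to $\Upsilon$.*

**Theorem 3 (succinctness).** *The program $\mathtt p_b$ has $N-1+cb\le2cb$ coin flips.*

In the terminology of Garg et al., these two theorems say that compiling $\mathtt p_b$ to its closure is a *sound $b$-bit blasting function*.

**Example.** For $\Upsilon=\pi_{0,\beta}$ there is only one state, so the digits are independent. Digit $t$ is $1$ with probability $e^{\beta/2^t}/(1+e^{\beta/2^t})$. This recovers the result of Marsaglia [1971] from which the original construction starts.

### 3.4 Why Is the Decision Diagram Small?

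We read the blocks backwards. Once $B_t$ is fixed, any yes-or-no question about $(x_t,s_t)$ becomes a question of the form "is $s_{t-1}$ in $A$?" for some $A\subseteq S$. There are only $2^m$ such questions, and all the output bits can share them.

**Theorem 4 (OBDD size).** *Let $(\varphi,\gamma,w)$ be the closure of $\mathtt p_b$. Under the variable order $B_b,\dots,B_0$,*

$$
\mathit{OBDD}(\varphi)+\mathit{OBDD}(\gamma)\le2^{m+c+2}\,b .
$$

Theorems 2–4 give the Main Theorem with $K=2^{m+c+2}$.

The construction is also efficient. For fixed $\Upsilon$, the proof of Theorem 4 builds a diagram in $O(b)$ steps. The biases take $O(b)$ real arithmetic operations and exponentials, using $Z(j,0)=1/(j+1)$ and, for $\beta\ne0$,

$$
Z(0,\beta)=\frac{e^\beta-1}{\beta},\qquad Z(j,\beta)=\frac{e^\beta-jZ(j-1,\beta)}{\beta}\quad(j\ge1).
$$

Weighted model counting on the diagram takes another $O(b)$ operations.

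## 4 Polynomial Constants with One Observation

The constant in Theorem 4 is exponential in $m$ and $c$. If conditioning is allowed, the program can instead guess its output and check the guess in a single forward pass.

Let $\mathtt p'_b$ be $\mathtt p_b$ with additional fair flips $u_1,\dots,u_b$. It observes $\bigwedge_t(u_t=x_t)$ and returns $(u_1,\dots,u_b)$.

**Theorem 5.** *The program $\mathtt p'_b$ is $b$-equivalent to $\Upsilon$ and has $N-1+(c+1)b$ flips. Under the order $B_0,u_1,B_1,\dots,u_b,B_b$, its closure satisfies $\mathit{OBDD}(\varphi)+\mathit{OBDD}(\gamma)\le8cb$.*

Here each returned bit is a single flip. The total size is therefore $O(cb)$ even if every returned bit is stored in a separate diagram.

## 5 Related Work

The ingredients of our proof are known in other settings. Our contribution is to see that together they prove the Main Theorem without comparisons or correction terms.

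*Discretizing probabilistic programs.* The Main Theorem, the mixed-gamma class and the framework of closures are due to Garg et al. [2024], who build on Dice [Holtzen et al. 2020]. Theirs is the only earlier proof that we know of. Wu et al. [2026] discretize whole programs exactly when continuous values are compared only with finitely many constants, which is a different problem.

*Generating digits with automata.* Marsaglia [1971] studied random variables with independent binary digits. Generating the digits of a polynomial density with a finite-state machine goes back to Knuth and Yao [1976], and for $\beta=0$ our chain is essentially a generator of their kind. Kindler and Romik [2004] characterized the polynomial distribution functions that a fixed automaton can generate from fair coins. They also showed that no other smooth distribution functions arise. Our biases vary with the digit position, which is what allows the factor $e^{\beta x}$.

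*Quantized tensor trains.* Viewed as tensors indexed by binary digits, exponentials have rank one [Khoromskij 2011] and polynomials of degree $\alpha$ have rank at most $\alpha+1$ [Grasedyck 2010]. Oseledets [2013] gives explicit factors through the binomial theorem; see also Haubenwallner and Heller [2026, §4.1]. The algebra behind Lemma 1 is this same expansion. We use the fact that its coefficients are nonnegative, and normalize them into transition probabilities that give exact interval masses.

*Decision diagrams for narrow circuits.* Circuits of bounded width are known to have small OBDDs [Berman 1991; McMillan 1993]. Our proof of Theorem 4 is a self-contained instance of this principle, using the classical subset construction for reversing an automaton.

## 6 Conclusion and Future Work

Deleting a leading digit keeps a density mixed-gamma and does not raise its degree. This fact yields an exact sampler with finitely many states, and hence linear bounds on both coin flips and OBDD size. We gave one program with no observations and another with a polynomial constant. We have not determined whether a single program can have both properties.

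## A Proofs of Soundness and Succinctness

### A.1 Proof of Lemma 1

For $y\in[0,1)$, expanding $(\delta+y)^j$ by the binomial theorem gives

$$
\frac12\,\pi_{j,\beta}\!\left(\frac{\delta+y}{2}\right)
=\frac{e^{\beta\delta/2}\,(\delta+y)^j\,e^{\beta y/2}}{2^{j+1}Z(j,\beta)}
=\sum_{k=0}^jP_{j,\beta}(\delta,k)\,\pi_{k,\beta/2}(y).
$$

The map $y\mapsto(\delta+y)/2$ takes $I(v)$ onto $I(\delta v)$, so integrating over $I(v)$ gives (1). Now take $v$ empty and sum (1) over $\delta$. This shows that the nonnegative weights $P_{j,\beta}(\delta,k)$ sum to $M_{j,\beta}(0)+M_{j,\beta}(1)=1$. ∎

### A.2 Proof of Theorem 2

We claim that rounds $t+1,\dots,b$ of (Halve), started in state $(i,j)$, output each $v\in\{0,1\}^{b-t}$ with probability $M_{j,\,\beta_i/2^t}(v)$.

We use downward induction on $t$. For $t=b$, the string is empty and both quantities are $1$. Suppose the claim holds for some $t\ge1$. Since $B_t$ is independent of $B_{t+1},\dots,B_b$, rounds $t,\dots,b$ started in $(i,j)$ output $\delta v$ with probability

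$$
\sum_{k=0}^jP_{j,\,\beta_i/2^{t-1}}(\delta,k)\,M_{k,\,\beta_i/2^t}(v)=M_{j,\,\beta_i/2^{t-1}}(\delta v),
$$

by (1). This is the claim for $t-1$.

Finally, the independent block $B_0$ selects $s_0=(i,\alpha_i)$ with probability $a_i$. By the claim for $t=0$, the program returns $v$ with probability $\sum_ia_iM_{\alpha_i,\beta_i}(v)=\int_{I(v)}\Upsilon$. ∎

### A.3 Proof of Theorem 3

Block $B_0$ has $N-1<c$ flips, and each of the other $b$ blocks has $c$ flips. ∎

## B Proofs of the OBDD Bounds

### B.1 Proof of Theorem 4

We build an ordered diagram in layers $t=0,\dots,b$. Layer $t$ has a root for each of the $2^m$ Boolean functions $[s_t\in A]$ with $A\subseteq S$. If $t\ge1$, it also has a root for $x_t$.

The functions of layer $0$ depend only on $B_0$. Represent each by a complete decision tree on $B_0$ whose leaves are the two terminals.

Let $g$ be a function of layer $t\ge1$. Its value is determined by $\mathit{step}(s_{t-1},B_t)$, and $s_{t-1}$ does not depend on $B_t$. Fixing $B_t=\sigma$ therefore turns $g$ into $[s_{t-1}\in A_\sigma]$, where $A_\sigma$ is the set of states $s$ for which $\mathit{step}(s,\sigma)$ makes $g$ true. Represent $g$ by a complete decision tree on $B_t$, with each leaf $\sigma$ replaced by the existing root for $[s_{t-1}\in A_\sigma]$.

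The diagram respects the order $B_b,\dots,B_0$ and represents all of $\varphi=(x_1,\dots,x_b)$. It consists of at most $(b+1)(2^m+1)$ trees, each with at most $2^c-1$ internal nodes. Counting the two terminals and the single node of $\gamma=\mathtt T$, the total is at most

$$
(b+1)(2^m+1)(2^c-1)+3\;\le\;(b+1)(2^m+1)\,2^c\;\le\;2^{m+c+2}\,b. \qquad ∎
$$

This completes the proof of the Main Theorem.

### B.2 Proof of Theorem 5

The flip count follows from Theorem 3. The string $u$ is uniform and independent of $x$, so $\Pr(u=v,\ u=x)=2^{-b}\Pr(x=v)$. Hence $\Pr(u=v\mid u=x)=\Pr(x=v)$, and Theorem 2 gives $b$-equivalence.

The diagram for $\gamma$ follows the run of the sampler, testing the flips of each draw in their own order. For each round $t$ and state $(i,j)$, create an entry node that tests $u_t$. Below each of its two branches, place a chain of $j+1$ nodes that performs the draw for $(i,j)$ in $B_t$.

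An outcome $(\delta,k)$ with $\delta\ne u_t$ leads to $\mathtt F$. An outcome with $\delta=u_t$ leads to the entry node of round $t+1$ and state $(i,k)$, or to $\mathtt T$ if $t=b$. A chain of $N-1$ nodes on $B_0$ selects the first entry node.

This diagram has $N-1+(m+2c)b$ internal nodes, and $\varphi=(u_1,\dots,u_b)$ needs $b$ more. Each of the two diagrams has two terminals. Since $N\le m\le c$, the total is at most $c+3+(3c+1)b\le8cb$. ∎
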